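# When Do Bounded-Loss Cost Function Market Makers Exist?

Claude

*Autonomous unpublished manuscript*

We ask which bets on an infinite outcome space can be offered by a cost function market maker that has well-defined prices, quotes probability measures, is incentive compatible, and has bounded worst-case loss. We answer this on every algebra of events for *unbiased* market makers, whose odds within a set of outcomes of equal liability do not depend on the trades. Such a market maker determines a system of conditional probabilities, and a given system arises if and only if its likelihood order can be represented by real numbers. One closed-form cost function covers every case in which it can.

When bias is allowed, we obtain exact answers for three classes of markets. A family of closed subsets of a cube that contains all closed subsets of its members can be offered if and only if every member is countable. All events of a measurable space can be offered if and only if the space consists of countably many atoms. A separable Banach space of portfolios that contains cash, is closed under options, and generates the σ-algebra can be offered if and only if it is the space of continuous functions for a compact pseudometric. We also show that no Banach space of portfolios containing the interval bets on $[0,1]$ can be offered.

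Categories and Subject Descriptors: F.0 [**Theory of Computation**]: General; J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Prediction markets, bounded loss, conditional probability systems

## 1. INTRODUCTION

Many of the quantities that people want to forecast are continuous: a temperature, the point where a storm makes landfall, the path of an interest rate. A prediction market for such a quantity must price infinitely many possible bets, and its sponsor will want to know in advance how much it can lose. On a finite outcome space, cost function market makers meet both demands [Hanson 2003; Abernethy et al. 2013]. On $[0,1]$, the first attempts had unbounded loss [Gao et al. 2009; Gao and Chen 2010].

Chen, Ruberry, and Wortman Vaughan [2013] reopened the problem by letting market beliefs be arbitrary probability measures. On a Banach space of portfolios, they characterized the well-behaved cost functions as the conjugates of certain regularizers. They observed that natural regularizers can be *biased*, favoring some outcomes over others that no trade has distinguished. For interval bets on $[0,1]$ they then built an unbiased market maker with bounded loss, working outside their Banach space framework.

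This leaves the question of existence. The duality says what a regularizer must look like, but not whether a given collection of bets has one. Nor does the interval example tell us how far it can be extended. Can traders bet on regions of a map, on every closed set, or on every event?

Our main theorem settles existence for unbiased market makers on an arbitrary algebra of events. Such a market maker carries a *reference*, which assigns a conditional belief $\pi(\cdot\mid A)$ to every nonempty event $A$, including events of probability zero. The reference ranks events by likelihood. We prove that it belongs to an unbiased bounded-loss market maker exactly when this ranking has a real-valued representation (Theorem 1). In that case a suitable representation $u$ gives the cost function

$$C(\ell)=\int_0^1\max_t\Big\{\pi(\ell\mid \ell\ge t)+\beta\xi\,u(\ell\ge t)\Big\}\,d\xi ,$$

where $\ell$ is the market's liability and $t$ ranges over its finitely many values. Its loss is at most $\beta/2$, and evaluating it amounts to finding the upper envelope of finitely many lines. It applies to regions cut out by analytic inequalities in a cube of any dimension, and to bets on the values of a continuous path at arbitrary times.

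We then drop unbiasedness, which turns out to be a real restriction. The subsets of $[0,1]$ with countable boundary can be priced with bounded loss, but only by a biased market maker (Theorem 2). The closed subsets of a single Cantor set cannot be priced with bounded loss at all, even if market beliefs may be finitely additive (Theorem 3). It follows that bets on smooth inequalities, or on planar convex sets, are impossible. The set of all events can be offered only on a space with countably many atoms (Theorem 4).

Finally, a Banach space of portfolios that contains the interval bets has no bounded-loss cost function of the kind Chen et al. characterize (Theorem 5). Their interval market is unaffected, but it had to lie outside their framework.

*Other Related Work.* Dudík et al. [2021] give a bounded-loss market maker for intervals with dyadic endpoints, and Hossain et al. [2024] study the complexity of market making on finite set systems. Pruss [2022] proves existence and nonexistence results for strictly proper scoring rules on infinite spaces. We know of no earlier criterion for the existence of bounded-loss cost functions on general algebras of events.

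Our construction has three known ingredients. References and their decomposition into dimensions are due to Rényi [1956] and Császár [1955]. Tail expectations are the building blocks of law-invariant risk measures [Kusuoka 2001]. Smoothing a maximum by a random perturbation is familiar from online learning [Abernethy et al. 2014]. The obstruction in Theorem 1 is the one Debreu [1954] found for lexicographic preferences.

The closest relatives of our impossibility results concern smooth norms. Day [1955] showed that $\ell_\infty$ has no equivalent Gâteaux smooth norm. Dantas et al. [2020] showed that the finitely valued sequences do have one, while the finitely valued, countably supported functions on an uncountable set do not. Theorem 4 is a counterpart of their results for cost functions. The first part of Theorem 5 is related to the link between attainment and the Lebesgue property of risk measures [Jouini et al. 2006]. The proof of Theorem 3 combines a fusion of perfect sets, in the manner of Sacks [1971], with a gliding hump argument in the manner of Dieudonné [1951].

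*Organization.* Section 2 states the economic properties, and Section 3 proves the characterization. Section 4 constructs markets on continuous spaces. Section 5 contains the impossibility results.

## 2. THE ECONOMICS OF BOUNDED-LOSS COST FUNCTIONS

We first recall the model of Chen et al. [2013], and then define unbiasedness without presupposing a reference measure.

### 2.1. Cost Function Market Makers

Let $(\Omega,\mathcal F)$ be a nonempty measurable space. The available *portfolios* form a linear space $B$ of bounded measurable functions that contains the constants. A cost function $C:B\to\mathbb R$ charges $C(\ell+b)-C(\ell)$ for the portfolio $b$ when the *liability*, the sum of earlier purchases, is $\ell$. We write $\langle b,p\rangle=\int b\,dp$ and use $\|b\|$ for the supremum norm.

Usually the market offers a security $1_A$ for each event $A$ in an algebra $\mathcal A\subseteq\mathcal F$. Then $B$ is the span $B(\mathcal A)$ of these indicators.

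**Property 1 (Prices).** *For all $\ell,b\in B$, the two-sided limit $\nabla C(\ell;b)=\lim_{\tau\to0}(C(\ell+\tau b)-C(\ell))/\tau$ exists.*

**Property 2 (Feasibility).** *For each $\ell$ there is a probability measure $p_\ell$ on $\mathcal F$ with $\nabla C(\ell;b)=\langle b,p_\ell\rangle$ for all $b\in B$.*

**Property 3 (Incentive Compatibility).** *A trader who agrees with the market cannot expect to profit: $C(\ell+b)\ge C(\ell)+\langle b,p_\ell\rangle$ for all $\ell,b\in B$.*

**Property 4 (Bounded Loss).** *There is $L<\infty$ such that $\ell(\omega)-C(\ell)+C(0)\le L$ for all $\ell\in B$ and $\omega\in\Omega$.*

We call $C$ *admissible* if it has Properties 1–4. Given the first two, Property 3 says that $C$ is convex. On a Banach space, the admissible cost functions are therefore the bounded-loss members of the class characterized by Chen et al. [2013, Corollary 1].

We call $C$ *weakly admissible* if it has the same properties, except that $p_\ell$ need only be finitely additive. Throughout, we identify beliefs that agree on $B$.

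### 2.2. The Cost of an Event

Most of our necessary conditions come from the cost of a large bet on one event. Let $C$ be weakly admissible and fix $N>10L$. For $1_A\in B$, put

$$c(A)=C(N1_A),\qquad p_A=p_{N1_A}.$$

Property 3 shows that $C$ is monotone. Hence $c$ is monotone and bounded.

**Lemma 1 (Costs of Events).** *The following hold for events whose indicators lie in $B$.*

1. *If $A\neq\emptyset$, then $p_A(A)\ge 9/10$.*
2. *If $A'\subseteq A$, then $c(A')=c(A)$ if and only if $p_A(A\setminus A')=0$.*
3. *If $A$ and $A'$ are disjoint and nonempty, then $c(A\cup A')>\min\{c(A),c(A')\}$.*

*Proof.* Property 3 gives $C(0)\ge c(A)-Np_A(A)$, and Property 4 gives $c(A)-C(0)\ge N-L$. This proves (1).

If $p_A(A\setminus A')=0$, then Property 3 gives $c(A')\ge c(A)$, so the two are equal. Conversely, if they are equal, monotonicity makes $C$ constant on the segment from $N1_{A'}$ to $N1_A$. Its derivative at $N1_A$ in the direction $1_{A\setminus A'}$ is then zero. This proves (2).

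For (3), part (1) shows that $p_{A\cup A'}$ gives positive mass to one of the two events. By (2), the other has smaller cost than the union. □

### 2.3. Unbiased Prices

If the liability is constant on $A$, then the traders have on balance said nothing about which outcomes in $A$ are more likely. We ask that the market's odds within $A$ be the same in all such states.

**Property 5 (Unbiasedness).** *Let $B=B(\mathcal A)$. If $\ell$ and $\ell'$ are each constant on $A\in\mathcal A$ and $p_\ell(A),p_{\ell'}(A)>0$, then $p_\ell(E\mid A)=p_{\ell'}(E\mid A)$ for all $E\in\mathcal A$.*

A *reference* on $\mathcal A$ assigns to each nonempty $A\in\mathcal A$ a probability measure $\pi(\cdot\mid A)$ on $\mathcal F$, such that $\pi(A\mid A)=1$ and

$$\pi(E\cap A'\mid A)=\pi(E\mid A')\,\pi(A'\mid A)\qquad\text{(chain rule)}$$

for all $E,A'\in\mathcal A$ with $\emptyset\neq A'\subseteq A$. We write $\pi(b\mid A)$ for the expectation of $b$ under $\pi(\cdot\mid A)$. A cost function is *$\pi$-unbiased* if

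$$p_\ell(E\cap A)=\pi(E\mid A)\,p_\ell(A)\tag{1}$$

for all $E\in\mathcal A$ whenever $\ell$ is constant on the nonempty event $A\in\mathcal A$.

**Lemma 2 (Implicit References).** *An admissible cost function on $B(\mathcal A)$ is unbiased if and only if it is $\pi$-unbiased for some reference $\pi$.*

*Proof.* Equation (1) implies Property 5. Conversely, define $\pi(\cdot\mid A)=p_A(\cdot\mid A)$, which Lemma 1(1) permits. Property 5 gives (1) when $p_\ell(A)>0$, and otherwise both sides vanish. For the chain rule, apply (1) to the liability $N1_A$ and the event $A'$, and divide by $p_A(A)$. □

For interval bets, let $\pi(\cdot\mid A)$ be normalized Lebesgue measure if $A$ has positive length, and normalized counting measure if $A$ is finite. Then (1) is the Lebesgue unbiasedness of Chen et al. [2013], with their clause on null sets read as a comparison of single points.

## 3. CHARACTERIZING THE REFERENCES OF UNBIASED MARKET MAKERS

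By Lemma 2, the existence problem for unbiased market makers is the problem of deciding which references can be implemented.

### 3.1. The Dimensions of Events: Mathematical Background

The *likelihood order* of a reference compares nonempty events by

$$A\preceq A'\iff \pi(A\mid A\cup A')\le\pi(A'\mid A\cup A').$$

A real function $u$ *represents* this order if $A\preceq A'$ is equivalent to $u(A)\le u(A')$. The following description of references goes back to Rényi [1956] and Császár [1955]. We prove it in the appendix.

**Fact 1 (Dimensions).** *For every reference there are a linearly ordered set $\Sigma$, a surjection $\dim:\mathcal A\setminus\{\emptyset\}\to\Sigma$, and finitely additive measures $\mu_s:\mathcal A\to[0,\infty]$, $s\in\Sigma$, with the following properties.*

1. *$\mu_s(A)$ is zero if $\dim A<s$, positive and finite if $\dim A=s$, and infinite if $\dim A>s$.*
2. *If $\dim A=s$, then $\pi(E\mid A)=\mu_s(E\cap A)/\mu_s(A)$ for all $E\in\mathcal A$.*
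3. *The likelihood order compares events first by dimension, and then by $|A|:=\mu_{\dim A}(A)$.*

Call a dimension *divisible* if two disjoint events both have that dimension. If $s$ is not divisible, then all events of dimension $s$ have the same measure. Indeed, if $|A|<|A'|$ for two such events, then $A$ and $A'\setminus A$ both have dimension $s$.

A *size function* is a representation $u$ of the likelihood order that takes values in $[0,1]$ and has the form

$$u(A)=a_s+w_s\frac{|A|}{1+|A|},\qquad s=\dim A,\tag{2}$$

where $w_s\ge0$, and $a_s+w_s\le a_{s'}$ whenever $s<s'$.

Let $\ell\in B(\mathcal A)$ take the values $v_1>\dots>v_n$. Its *upper sets* are $U_j=\{\ell\ge v_j\}$ for $1\le j\le n$. The form (2) is chosen so that the next lemma holds.

**Lemma 3 (Upper Sets Are Optimal).** *For every size function $u$, every $\ell\in B(\mathcal A)$ and every $\eta\ge0$,*

$$\sup_{\emptyset\ne A\in\mathcal A}\big\{\pi(\ell\mid A)+\eta u(A)\big\}=\max_{j}\big\{\pi(\ell\mid U_j)+\eta u(U_j)\big\}.$$

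*Proof.* Call $\pi(\ell\mid A)+\eta u(A)$ the value of $A$. Fix $A$, and let $s=\dim A$ and $m=|A|$. Let $j$ be the first index with $\mu_s(U_j)\ge m$, which exists because $U_n=\Omega$. With $U_0=\emptyset$, put

$$m_0=\mu_s(U_{j-1}),\qquad m_1=\mu_s(U_j),\qquad \kappa=\int_{U_{j-1}}(\ell-v_j)\,d\mu_s .$$

Thus $m_0<m\le m_1\le\infty$. The function $\ell-v_j$ is positive on $U_{j-1}$ and nonpositive elsewhere, so $\pi(\ell\mid A)\le v_j+\kappa/m$.

If $m_0=0$, then $\pi(\ell\mid A)\le v_j\le\pi(\ell\mid U_j)$ and $u(A)\le u(U_j)$, and we are done.

If $m_0>0$, consider the convex function

$$g(y)=v_j+\kappa y+\eta\Big(a_s+\frac{w_s}{1+y}\Big),\qquad y\ge0 .$$

The value of $A$ is at most $g(1/m)$, and $g(1/m)\le\max\{g(1/m_0),g(1/m_1)\}$. Now $g(1/m_0)$ is the value of $U_{j-1}$. If $m_1<\infty$, then $g(1/m_1)$ is the value of $U_j$. If $m_1=\infty$, then $\dim U_j>s$, so $g(0)=v_j+\eta(a_s+w_s)$ is at most the value of $U_j$. □

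### 3.2. An Ordinal Characterization

**Theorem 1 (Existence of Unbiased Market Makers).** *Let $\pi$ be a reference on an algebra $\mathcal A\subseteq\mathcal F$. The following are equivalent.*

- *(i) There is an admissible $\pi$-unbiased cost function on $B(\mathcal A)$.*
- *(ii) The likelihood order of $\pi$ has a real-valued representation.*
- *(iii) There is a strictly increasing map from $\Sigma$ to $\mathbb R$, and only countably many dimensions are divisible.*

*When these hold, a size function exists. For every size function $u$ and every $\beta>0$,*

$$C(\ell)=\int_0^1\max_{j}\big\{\pi(\ell\mid U_j)+\beta\xi\,u(U_j)\big\}\,d\xi\tag{3}$$

*is admissible and $\pi$-unbiased, with worst-case loss at most $\beta/2$. The beliefs it can quote are exactly the finite mixtures of the measures $\pi(\cdot\mid A)$. No $\pi$-unbiased cost function can quote any other belief.*

*Proof.* We show that (iii) implies (ii) and (i), then that each of these implies (iii), and finally identify the quoted beliefs.

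*Part 1: Sufficiency.* Assume (iii). Choose a strictly increasing $e:\Sigma\to(0,1/2)$. Choose weights $w_s$ with sum at most $1/2$ that are positive for divisible $s$ and zero otherwise. Put $a_s=e(s)+\sum_{s'<s}w_{s'}$. Then $a_s+w_s<a_{s'}$ for $s<s'$. By Fact 1(3), equation (2) defines a size function, which proves (ii).

Now let $u$ be any size function, and write $\Phi(\ell,\xi)$ for the integrand in (3). By Lemma 3, $\Phi(\cdot,\xi)$ is a supremum of affine functions, so $C$ is convex. Taking $j=1$ gives $C(\ell)\ge\max\ell$, while $C(0)=\beta u(\Omega)/2$. The loss is therefore at most $\beta/2$.

We next show that prices exist. Fix $\ell$ and $b$, and let $\mathcal G$ be the finite algebra generated by their level sets. The upper sets of $\ell+\tau b$ lie in $\mathcal G$, so Lemma 3 gives

$$\Phi(\ell+\tau b,\xi)=\max_{\emptyset\ne A\in\mathcal G}\big\{\pi(\ell\mid A)+\tau\,\pi(b\mid A)+\beta\xi\,u(A)\big\}\qquad\text{for all }\tau .\tag{4}$$

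Let $U(\xi)$ be the smallest upper set of $\ell$ that attains $\Phi(\ell,\xi)$. It does not depend on $b$.

At $\tau=0$, the terms in (4) are finitely many lines in $\xi$. Apart from finitely many $\xi$, two of them agree at $\xi$ only if they are the same line. Fix such a $\xi$, write $U=U(\xi)$, and let $A$ be any maximizer at $\tau=0$. Then $u(A)=u(U)$ and $\pi(\ell\mid A)=\pi(\ell\mid U)$. The first equation says that $A$ and $U$ have the same dimension $s$ and the same measure. Hence

$$\mu_s(A\setminus U)=\mu_s(U\setminus A),\qquad \int_{A\setminus U}\ell\,d\mu_s=\int_{U\setminus A}\ell\,d\mu_s .$$

Every value of $\ell$ on $U$ exceeds every value off $U$, so both differences are $\mu_s$-null. Thus $\pi(b\mid A)=\pi(b\mid U)$.

All maximizing terms in (4) therefore have the same slope in $\tau$, and (4) is differentiable at $\tau=0$ with derivative $\pi(b\mid U(\xi))$. The difference quotients are bounded by $\|b\|$. Dominated convergence gives Property 1, with prices

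$$p_\ell=\int_0^1\pi(\cdot\mid U(\xi))\,d\xi .\tag{5}$$

This is a finite mixture of probability measures, which gives Property 2. Property 3 follows from convexity.

If $\ell$ is constant on $A$, each upper set either contains $A$ or misses it. By the chain rule, each $\pi(\cdot\mid U(\xi))$ then satisfies (1), and so does their mixture. This proves (i).

*Part 2: Necessity.* Suppose that a real function $f$ on the nonempty events has two properties:

- (a) $f(A)<f(A')$ whenever $\dim A<\dim A'$;
- (b) $f(A)<f(A\cup A')$ whenever $A$ and $A'$ are disjoint and have the same dimension.

Evaluating $f$ at one event of each dimension gives a strictly increasing map on $\Sigma$. Each divisible dimension yields a nonempty open interval $(f(A),f(A\cup A'))$ by (b), and these intervals are disjoint by (a). There are only countably many of them, so (iii) holds.

A representation of the likelihood order satisfies (a) and (b). Hence (ii) implies (iii).

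Now assume (i). We check (a) and (b) for the function $c$ of Section 2.2. Put $G=A\cup A'$. By (1), $p_G(E)=\pi(E\mid G)\,p_G(G)$ for events $E\subseteq G$, and $p_G(G)>0$.

If $\dim A<\dim A'$, then $p_G(A)=0$. Thus $p_G(G\setminus A')=0$ and $p_G(G\setminus A)>0$, and Lemma 1(2) gives $c(A)<c(G)=c(A')$. If $A$ and $A'$ are disjoint and have the same dimension, then $p_G(A')>0$, and Lemma 1(2) gives $c(A)<c(G)$. Hence (i) implies (iii).

*Part 3: Expressiveness.* Applying (1) to the level sets of $\ell$ shows that every quote of a $\pi$-unbiased cost function is a finite mixture of the measures $\pi(\cdot\mid A)$.

Conversely, let $p$ be such a mixture. By the chain rule we can write $p=\sum_i\theta_i\pi(\cdot\mid A_i)$ with the $A_i$ disjoint and every $\theta_i>0$. Suppose first that the $A_i$ cover $\Omega$. For $C$ as in (3), the continuous function

$$x\mapsto C\Big(\sum_ix_i1_{A_i}\Big)-\sum_i\theta_ix_i$$

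is unchanged when a constant is added to every $x_i$. It is at least $(\min_i\theta_i)(\max_ix_i-\min_ix_i)$, so it attains its minimum. At a minimizing liability $\ell$ we have $p_\ell(A_i)=\theta_i$, and (1) gives $p_\ell=p$.

If $G=\bigcup_iA_i$ is not all of $\Omega$, apply this argument on the outcome space $G$, with $\pi$ and $u$ restricted to its subsets. Extend the resulting liability by a very negative constant outside $G$. The only new upper set is $\Omega$. If $\pi(G\mid\Omega)=1$, its line in (3) coincides with that of $G$. Otherwise its line lies below that of $G$ on $[0,1]$ once the constant is negative enough. In either case the quote (5) is still $p$. □

The integral over $\xi$ is what permits uncountably many dimensions. It smooths the ties between different dimensions, and only the divisible ones need an interval of values of $u$ to themselves.

For an example, take the finite and cofinite subsets of $[0,1]$, with Lebesgue measure as the reference on cofinite sets. If the reference on a finite set is the point mass at its largest element, there is a continuum of dimensions and an unbiased market maker exists. If it is uniform on the elements farthest from $1/2$, a continuum of dimensions is divisible and none exists.

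## 4. COST FUNCTIONS FOR CONTINUOUS SPACES

Formula (3) can be evaluated exactly, without a convex program. Suppose that we know the dimension and measure of each of the $n$ level sets of $\ell$. After sorting, the numbers $\pi(\ell\mid U_j)$ and $u(U_j)$ come from running sums that restart whenever the dimension rises. The cost and the mixture weights in (5) are read from the upper envelope of $n$ lines. This takes $O(n\log n)$ arithmetic operations.

### 4.1. Bets on Intervals and Regions

Let $\mathcal A$ be an algebra of Borel subsets of a metric space. Suppose that each nonempty $A\in\mathcal A$ satisfies $0<\mathcal H^s(A)<\infty$ for some $s$, where $\mathcal H^s$ is Hausdorff measure. The normalized restrictions of these measures form the *Hausdorff reference*, whose dimensions are the usual Hausdorff dimensions.

**Corollary 1 (Geometric Bets).** *Such an algebra has an admissible cost function that is unbiased for the Hausdorff reference if and only if only countably many of its dimensions are divisible. In particular, one exists for the algebra on $[0,1]^d$ generated by the sets $\{f\ge0\}$, where $f$ is real analytic in a neighborhood of the cube.*

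*Proof.* The first statement is Theorem 1. The sets in the second are definable in the o-minimal structure of restricted analytic functions [van den Dries 1986]. A nonempty bounded definable set has positive and finite $\mathcal H^k$ measure for an integer $k\le d$ [Yomdin and Comte 2004]. □

In the second case we may take

$$u(A)=\frac1{d+1}\Big(k+\frac{\mathcal H^k(A)}{1+\mathcal H^k(A)}\Big),\qquad k=\dim A .$$

For $d=1$ this is a market for interval bets that opens at the uniform distribution. A first purchase of $v>0$ shares of a point raises its price to $\min\{1,2v/\beta\}$. A first purchase of $v$ shares of an interval of length $m\in(0,1)$ raises its price to $m+(1-m)\min\{1,4(1+m)v/\beta\}$.

### 4.2. Bets on Paths

Let $\Omega$ be the set of continuous paths $\omega:[0,1]\to\mathbb R$ with $\omega(0)=0$. Let $\mathcal A$ be generated by the events $\{\omega(t)\in I\}$, where $t\in(0,1]$ and $I$ is an interval, possibly a single point. Each event is a finite disjoint union of cells, where a cell pins the path at finitely many times and confines it to open intervals at finitely many others.

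Let $W_{T,x}$ be the law of Brownian motion conditioned to take the values $x$ at the finite set of times $T$. Put $\mu_{-k}=\sum W_{T,x}$, summing over all $T$ of size $k$ and all $x$. A cell with $k$ pins is charged by exactly one term. A cell with more pins is charged by none, and a cell with fewer by uncountably many.

These measures thus define a reference with dimensions $0,-1,-2,\dots$. Theorem 1 gives an unbiased admissible market maker for these bets, and it opens at Wiener measure.

### 4.3. A Market That Must Be Biased

**Theorem 2 (Events with Countable Boundary).** *Let $\Omega=[0,1]^d$, and let $\mathcal A$ be the algebra of sets whose boundary in $\Omega$ is countable. Then*

$$C(\ell)=\sup_p\big\{\langle\ell,p\rangle+\mathcal E(p)\big\},\qquad \mathcal E(p)=\iint|x-y|^{1/2}\,dp(x)\,dp(y),$$

*where $p$ ranges over Borel probability measures, is admissible on $B(\mathcal A)$. No admissible cost function on $B(\mathcal A)$ is unbiased.*

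*Proof.* The function $C$ is convex, $C(\ell)\ge\max\ell$, and $C(0)<\infty$. For admissibility it remains to prove Properties 1 and 2. We use that $\mathcal E$ is weakly continuous and strictly concave. The latter is the strict propriety of the energy score [Gneiting and Raftery 2007].

*Part 1: The supremum is attained.* Fix $\ell$. Let $\ell^*\ge\ell$ be its upper semicontinuous envelope, which takes finitely many values and differs from $\ell$ only on a countable set. By weak compactness, $\langle\ell^*,p\rangle+\mathcal E(p)$ has a unique maximizer $q$. Perturbing $q$ toward a point mass shows that

$$V(x)=\ell^*(x)+2\int|x-y|^{1/2}\,dq(y)$$

satisfies $V(x)\le\langle V,q\rangle$ for all $x$. Hence $V$ is maximal at every atom $z$ of $q$.

For such a $z$, dominated convergence gives

$$\lim_{x\to z,\ x\neq z}\int\frac{|x-y|^{1/2}-|z-y|^{1/2}}{|x-z|^{1/2}}\,dq(y)=q(\{z\})>0 .$$

Indeed, the integrand is bounded by $1$ in absolute value, equals $1$ at $y=z$, and tends to $0$ elsewhere. Since $V$ is maximal at $z$, it follows that $\ell^*<\ell^*(z)$ on a punctured neighborhood of $z$.

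This has two consequences: $\ell(z)=\ell^*(z)$, and $\ell^*-\delta1_{\{z\}}$ is upper semicontinuous for small $\delta>0$. By the first, the countable set $\{\ell\neq\ell^*\}$ is $q$-null. So $q$ attains $C(\ell)$, and the suprema for $\ell$ and $\ell^*$ are equal.

*Part 2: Prices exist.* Let $(p_n)$ be a maximizing sequence for $\ell$. It is also one for $\ell^*$, so $p_n\to q$ weakly and $\langle\ell^*,p_n\rangle\to\langle\ell^*,q\rangle$. For an atom $z$ of $q$, upper semicontinuity of $\ell^*-\delta1_{\{z\}}$ then gives $\liminf_np_n(\{z\})\ge q(\{z\})$.

Every $A\in\mathcal A$ is the disjoint union of an open set and a countable set, so $\liminf_np_n(A)\ge q(A)$. The same holds for its complement, and therefore $p_n(A)\to q(A)$.

Let $q_\tau$ attain $C(\ell+\tau b)$. Then

$$\tau\langle b,q\rangle\le C(\ell+\tau b)-C(\ell)\le\tau\langle b,q_\tau\rangle .\tag{6}$$

The measure $q_\tau$ is within $2|\tau|\|b\|$ of optimal for $\ell$, so $\langle b,q_\tau\rangle\to\langle b,q\rangle$ as $\tau\to0$. Thus $\nabla C(\ell;b)=\langle b,q\rangle$.

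*Part 3: Bias is necessary.* By Lemma 2 and Theorem 1, an unbiased admissible cost function would have a reference $\pi$ whose likelihood order has a representation $u$.

There are distinct points $x_1,x_2,\dots$ with $u(\{x_n\})$ nondecreasing. Indeed, either some value is taken at infinitely many points, or there are uncountably many values and these contain an increasing sequence. Pass to a convergent subsequence, so that $S=\{x_1,x_2,\dots\}$ belongs to $\mathcal A$. By the chain rule, the numbers $\pi(\{x_n\}\mid S)$ are nondecreasing. They also sum to $1$, which is impossible. □

## 5. BETS THAT NO COST FUNCTION CAN PRICE

The impossibility results in this section do not assume unbiasedness. The first two do not assume countable additivity either.

### 5.1. Bets on Closed Sets

**Theorem 3 (Closed Sets Cannot Be Priced).** *Let $\Omega$ be a metric space with its Borel σ-algebra, and let $K_0\subseteq\Omega$ be homeomorphic to the Cantor set. If $B$ contains the indicator of every closed subset of $K_0$, then no cost function on $B$ is weakly admissible.*

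*Proof.* Suppose that $C$ is weakly admissible. We find a Cantor set $K$ whose well-spread perfect subsets cost almost as much as $K$ itself. Their prices must then converge to those of $K$, and we choose the subsets so that this is impossible.

*Part 1: Choosing $K$.* We construct perfect sets $K_0\supseteq K_1\supseteq\cdots$ and families $\mathcal U_n$ of $2^n$ disjoint clopen subsets of $K_0$. Call a perfect subset of $K_0$ *$n$-spread* if it meets every member of $\mathcal U_n$. Start with $\mathcal U_0=\{K_0\}$.

Suppose that $K_n$ is $n$-spread. Let $\gamma_n$ be the infimum of $c$ over the $n$-spread subsets of $K_n$. Choose an $n$-spread $K_{n+1}\subseteq K_n$ with $c(K_{n+1})\le\gamma_n+2^{-n}$. Inside each member of $\mathcal U_n$, choose two disjoint clopen sets of diameter at most $2^{-n}$ that meet $K_{n+1}$. This is possible because $K_{n+1}$ is perfect. These sets form $\mathcal U_{n+1}$, and $K_{n+1}$ is $(n+1)$-spread.

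Put $K=\bigcap_n\bigcup\mathcal U_n$. This is a Cantor set that meets every member of every $\mathcal U_n$. It lies in each $K_n$, because $K_n$ is closed and meets all members of $\mathcal U_m$ for $m\ge n$. Every $n$-spread $Q\subseteq K$ therefore satisfies

$$c(Q)\ge\gamma_n\ge c(K_{n+1})-2^{-n}\ge c(K)-2^{-n}.\tag{7}$$

*Part 2: Convergence of prices.* Let $p=p_K$. For $U\in\mathcal U_n$, the set $K\cap U$ contains arbitrarily many disjoint nonempty sets that are clopen in $K$. Some of these have arbitrarily small $p$-measure. For each $n\ge1$ we can thus choose an $n$-spread set $Q_n$, clopen in $K$, with $p(Q_n)\le2^{-n}/10$. Put $q_n=p_{Q_n}$.

For $b\in B$ and $\tau>0$, monotonicity, Property 3 and (7) give

$$C(N1_K+\tau b)\ge C(N1_{Q_n}+\tau b)\ge c(K)-2^{-n}+\tau\langle b,q_n\rangle .$$

Letting $n\to\infty$ and then $\tau\to0$ gives $\limsup_n\langle b,q_n\rangle\le\langle b,p\rangle$. The same holds for $-b$, so

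$$\langle b,q_n\rangle\to\langle b,p\rangle\qquad\text{for every }b\in B.\tag{8}$$

*Part 3: A contradiction.* Every finite union of the $Q_n$ has $p$-measure less than $1/10$. By (8), we can choose $n_1<n_2<\cdots$ such that

$$q_{n_k}(Q_{n_1}\cup\dots\cup Q_{n_{k-1}})\le1/5 .$$

The sets $D_k=Q_{n_k}\setminus(Q_{n_1}\cup\dots\cup Q_{n_{k-1}})$ are disjoint and clopen in $K$. By Lemma 1(1), $q_{n_k}(D_k)\ge7/10$.

Let $G$ be the union of the $D_k$ with $k$ even, and $G'$ the union of those with $k$ odd. Each is $K$ minus a closed set, so $1_G,1_{G'}\in B$. Now (8) gives $p(G)\ge7/10$ and $p(G')\ge7/10$. But $G$ and $G'$ are disjoint. □

Theorems 2 and 3 together give an exact threshold.

**Corollary 2 (Hereditary Families).** *Let $\mathcal K$ be a family of closed subsets of $[0,1]^d$ that contains every closed subset of each of its members. The algebra generated by $\mathcal K$ has an admissible cost function if and only if every member of $\mathcal K$ is countable.*

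*Proof.* If every member is countable, restrict the cost function of Theorem 2. Otherwise some member contains a Cantor set, and Theorem 3 applies. □

The obstruction also appears in ordinary families of bets. The next corollary should be compared with Corollary 1, which covers all analytic inequalities and hence all polytopes.

**Corollary 3 (Smooth and Convex Bets).** *No weakly admissible cost function offers all the events $\{f\ge0\}$ with $f$ infinitely differentiable on $[0,1]^d$. None offers all the convex Borel subsets of $[0,1]^2$.*

*Proof.* Every closed set is the zero set of a smooth function $f$, and so equals $\{-f^2\ge0\}$. For the second claim, let $D$ be an open disc in the square and $Q$ a closed subset of its boundary circle. Both $D$ and $D\cup Q$ are convex, and $1_Q=1_{D\cup Q}-1_D$. In both cases Theorem 3 applies. □

### 5.2. Bets on All Events

An *atom* of $\mathcal F$ is a nonempty event with no nonempty proper measurable subset.

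**Theorem 4 (Measurable Spaces with Markets on All Events).** *If $\Omega$ is a countable union of atoms, then $B(\mathcal F)$ has an unbiased admissible cost function. Otherwise it has no weakly admissible cost function.*

*Proof.* In the first case, some probability measure is positive on every nonempty event. Its conditional probabilities form a reference with one dimension, and Theorem 1 applies.

Conversely, let $C$ be weakly admissible. Suppose that there are disjoint nonempty events $A_\alpha$ indexed by the countable ordinals. Let $\gamma_\alpha$ be the supremum of $c$ over the nonempty countable unions of these events with indices at least $\alpha$. It is attained, by the union of a maximizing sequence.

A nonincreasing real function on the countable ordinals is eventually constant, so $\gamma_\alpha$ is constant from some $\alpha_0$ on. Let $A$ attain $\gamma_{\alpha_0}$. Choose $\alpha_1$ above all the indices used in $A$, and let $A'$ attain $\gamma_{\alpha_1}$. Then $A$ and $A'$ are disjoint and $c(A)=c(A')=c(A\cup A')$, contradicting Lemma 1(3).

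Thus every disjoint family of nonempty events is countable. Given $\omega\in\Omega$, take a maximal disjoint family of nonempty events that avoid $\omega$. Its union is measurable, and by maximality the complement is an atom containing $\omega$. The atoms therefore cover $\Omega$, and there are countably many. □

### 5.3. Banach Spaces of Portfolios

We finally return to the setting of the characterization of Chen et al. [2013], in which $B$ is closed in the supremum norm. Say that $B$ is *closed under options* if $\max\{b,0\}\in B$ whenever $b\in B$.

**Theorem 5 (Closed Portfolio Spaces).** *Let $B$ be closed in the supremum norm and contain the constants.*

1. *If $B$ contains the indicators of a decreasing sequence of nonempty events with empty intersection, such as the intervals $(0,1/n)$, then it has no admissible cost function.*
2. *Suppose that $B$ is separable, is closed under options, and generates $\mathcal F$. Then it has an admissible cost function if and only if it is the space of all continuous functions for a pseudometric that makes $\Omega$ compact.*

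*Proof.* Let $C$ be admissible. We claim that there are no functions $f_n\in B$ with values in $[0,1]$ and outcomes $\omega_m$ such that

$$f_n\to0\text{ pointwise},\qquad \lim_{m\to\infty}f_n(\omega_m)=1\text{ for every }n.\tag{9}$$

Suppose that there are. Let $\Lambda(b)$ be the limit of $b(\omega_m)$ along a fixed free ultrafilter. The function $C-\Lambda$ is Lipschitz by Property 3 and bounded below by Property 4. By the variational principle of Ekeland [1974], a continuous function $F$ on a Banach space that is bounded below has a point $\ell$ with $F(\ell+b)\ge F(\ell)-\|b\|/2$ for all $b$.

Apply this to $F=C-\Lambda$ and differentiate in the direction $f_n$. We obtain

$$\langle f_n,p_\ell\rangle\ge\Lambda(f_n)-1/2=1/2\qquad\text{for every }n,$$

which contradicts dominated convergence. This proves the claim. Statement (1) follows by letting $f_n$ be the given indicators and choosing $\omega_m$ in the $m$th event.

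For necessity in (2), we first show that every $b\in B$ attains its supremum. If not, subtract a constant so that $b<0$ everywhere and $\sup b=0$. Then $f_n=\max\{1+nb,0\}$ satisfies (9) for any outcomes with $b(\omega_m)\to0$.

Let $(b_i)$ be dense in the unit ball of $B$, and put $T(\omega)=(b_i(\omega))_i\in[-1,1]^{\mathbb N}$. If $z$ is in the closure of $T(\Omega)$, then $-\sum_i2^{-i}|b_i-z_i|$ belongs to $B$ and has supremum $0$. The supremum is attained, so $z\in T(\Omega)$. Hence $T(\Omega)$ is compact.

Every member of $B$ is a continuous function of $T(\omega)$. These functions form a closed vector sublattice that contains the constants and separates the points of $T(\Omega)$. By the Stone–Weierstrass theorem, they are all the continuous functions on $T(\Omega)$. Pulling back a metric from $T(\Omega)$ gives the pseudometric.

For sufficiency, take $(b_i)$ as above and define

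$$C(\ell)=\max_p\Big\{\langle\ell,p\rangle-\sum_{i\ge1}2^{-i}\langle b_i,p\rangle^2\Big\}.$$

The objective is continuous and strictly concave on the weakly compact set of probability measures. Its maximizer is therefore unique and depends continuously on $\ell$. Inequality (6) holds here too and gives Properties 1 and 2. The function $C$ is convex, and its loss is at most $1$. □

## 6. CONCLUSION

Whether an unbiased bounded-loss cost function exists is an ordinal question about its reference: it exists exactly when the likelihood order fits in the real line. When it does, one formula gives a market maker that can quote every belief that unbiasedness allows. Bias makes some further markets possible, but no bounded-loss cost function with well-defined, coherent prices and the incentives of Property 3 can offer every closed subset of an interval.

When bias is allowed, we have exact answers for the classes in Corollary 2 and Theorems 4 and 5, but not for an arbitrary algebra of events. Theorem 2 shows that the criterion of Theorem 1 is not the answer there. Our impossibility results also rely on path independence and on two-sided prices, and say nothing about mechanisms that give up either.

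## A. OMITTED PROOFS

### A.1. Proof of Fact 1

For nonempty events put

$$\rho(A,A')=\frac{\pi(A\mid A\cup A')}{\pi(A'\mid A\cup A')}\in[0,\infty].$$

The numerator and denominator are not both zero. By the chain rule, $\rho(A,A')=\pi(A\mid G)/\pi(A'\mid G)$ for every event $G\supseteq A\cup A'$ for which this ratio is not $0/0$.

We claim that

$$\rho(A,A'')=\rho(A,A')\,\rho(A',A'')\tag{10}$$

unless one factor is $0$ and the other is $\infty$. Let $x,x',x''$ be the probabilities of the three events given their union. They are not all zero.

- If $x'>0$, the factors are $x/x'$ and $x'/x''$. Then (10) holds unless $x=x''=0$, which is an excluded case.
- If $x'=0$ and $x,x''>0$, we are in an excluded case.
- If only $x$ is positive, then $\rho(A,A')=\rho(A,A'')=\infty$.
- If only $x''$ is positive, then $\rho(A',A'')=\rho(A,A'')=0$.

By (10), the relation $\rho(A,A')<\infty$ is a total preorder. Let $\Sigma$ be its ordered set of classes, and let $\dim A$ be the class of $A$. Choose an event $A_s$ in each class, and put $\mu_s(A)=\rho(A,A_s)$ and $\mu_s(\emptyset)=0$. This gives statement (1).

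For additivity, let $A$ and $A'$ be disjoint and put $G=A\cup A'\cup A_s$. If $\pi(A_s\mid G)>0$, then $\mu_s$ is a multiple of $\pi(\cdot\mid G)$ on the events contained in $G$. Otherwise $\mu_s(A\cup A')$ is infinite, and so is at least one of $\mu_s(A)$ and $\mu_s(A')$.

If $\dim A=s$ and $E\cap A\ne\emptyset$, then (10) gives

$$\mu_s(E\cap A)=\rho(E\cap A,A)\,\mu_s(A)=\pi(E\mid A)\,\mu_s(A).$$

This is statement (2), which is trivial when $E\cap A=\emptyset$.

Finally, $A\preceq A'$ means $\rho(A,A')\le1$. This ratio is $0$ if $\dim A<\dim A'$ and $\infty$ if $\dim A>\dim A'$. If the dimensions agree, it equals $|A|/|A'|$ by (10). This is statement (3). □
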